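# Newton Systems in Linear Programming: Matching Logarithmic Bounds for Gaussian Problems of Proportional Dimensions

Claude

*Autonomous unpublished manuscript*

How many Newton systems does it take to solve a random linear program? We answer this for the Gaussian case of the Rotation-Symmetry-Model with $n$ variables and $3n\le m\le\kappa n$ constraints, $\kappa$ fixed. The methods considered access the constraint matrix through diagonally weighted Newton systems and matrix-vector products, one right-hand side per step. Every such method needs $\Omega(\ln n)$ steps with high probability, whatever its barrier, step rule and termination procedure. A deterministic method, whose iterates need not be interior, finds the exact optimum in $O(\ln n)$ steps on average. The lower bound rests on a formula for the distribution of the matrix given all earlier iterations.

*Key Words:* Linear Programming, Interior Point Methods, Probabilistic Analysis, Lower Bounds

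## 1. PREFACE

The iteration counts of practical interior-point-methods (IPMs) hardly grow with the size of the problem. The published bounds known to us are far larger. In the worst case, $\widetilde O(\sqrt n\,\ln(1/\varepsilon))$ linear systems suffice [14]. For random problems, Ye [23] and Huhn and Borgwardt [11] obtain $O(\sqrt m\ln m)$ iterations for the main phase; see also [2, 8]. These analyses use randomness only to control the start and the termination. In between they rely on the worst-case reduction rate.

Huhn and Borgwardt close their paper by asking for the average-case analysis of a *single step*, and for the average reduction that a step can achieve. They name the obstacle: every Newton system depends on the solutions of the earlier ones. The analysis of Mizuno, Todd and Ye [16] assumes this dependency away.

In this paper we compute the dependency exactly for Gaussian data, one of the distributions in Borgwardt's Rotation-Symmetry-Model [5]. We then determine the order of the best possible reduction rate. The lower bounds in [1, 20] concern constructed instances and particular classes of path-following methods. Ours concerns typical instances and makes no assumption on the iterates.

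Several ingredients have precedents.

- Conditioning a Gaussian matrix on matrix-vector products is the method of Bolthausen [4] and Bayati and Montanari [3], and it yields lower bounds for first-order methods [6]. After a Newton system the conditional law is no longer Gaussian.
- The comparison distributions in Section 3.2 have the form familiar from Gordon's inequality and its applications [9, 19]. We obtain them by a change of variables of Kac–Rice type.
- The inner loop of our algorithm is a projection method in the spirit of Solodov and Tseng [17]. Treating large and small variables separately recalls Vavasis and Ye [21].
- Jiang, Kyng and Zöcklein [12] also make constant-factor progress by an inner iteration localized in an $\ell_1$-ball. Their worst-case method uses $O(\ln(n/\varepsilon))$ explicit inverses, each of which counts as many steps here.

Section 2 describes the model and the distribution of the optimal tableau. Section 3 treats the dependency between steps and proves the lower bound. Section 4 presents the algorithm and its termination procedure.

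The results hold for Gaussian data with $3n\le m\le\kappa n$, in exact arithmetic, with steps as defined in Section 2.1.2.

1. For a generic method, the matrix given the past is a linearly conditioned Gaussian, weighted by the determinants of the systems solved so far (Theorem 3.1).
2. After $k\le c\ln n$ steps, every method misclassifies at least $c^{k+1}n$ constraints with high probability (Theorem 3.2). Its relative duality gap is at least $c^{k+1}$ (Corollary 4.1). Here $c\in(0,1)$ depends only on $\kappa$.
3. An explicit method finds the optimum in $O(\ln n)$ steps on average (Theorem 4.2).

So the average number of steps of the best method is $\Theta(\ln n)$.

## 2. THE MODEL AND THE OPTIMAL TABLEAU

### 2.1. Mathematical Introduction

#### 2.1.1. Basic Notations

Fix $\kappa\ge3$, let $3n\le m\le\kappa n$, and let $n$ be large. The letters $c,C$ denote positive constants that depend only on $\kappa$ and may change from line to line. We write $a\asymp b$ for $cb\le a\le Cb$. The vector of ones is $e$, the componentwise product is $\circ$, and $a^\pm=\max(\pm a,0)$. The orthogonal projection onto $X$ is $P_X$.

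We consider

$$\text{maximize } v^Tx\quad\text{subject to } Ax+s=e,\ s\ge0,\tag{P}$$

$$\text{minimize } e^Ty\quad\text{subject to } A^Ty=v,\ y\ge0.\tag{D}$$

The $m$ rows of $A$ and the vector $v/\sqrt n$ are independent standard Gaussian vectors in $\mathbb R^n$. The factor $\sqrt n$ merely normalizes $y$.

Almost surely, all $n\times n$ submatrices $A_I$ are regular, and an optimum $(x^*,s^*,y^*)$, if it exists, is unique and nondegenerate. Put $z^*=s^*-y^*$. The optimal basis is $B=\{i:z_i^*<0\}$, and $|B|=n$.

#### 2.1.2. Steps and Methods

A *step* is one of two operations.

- *Solve.* Choose weights $p,q\in\mathbb R^m_{\ge0}$ and vectors $b,d,r$, and receive the solution of
$$Ax+s=b,\qquad A^Ty=d,\qquad p\circ s+q\circ y=r.\tag{1}$$
- *Product.* Choose $x,y$, and receive $Ax$ and $A^Ty$.

By the Cauchy–Binet formula, the determinant of (1) is, up to sign,

$$D(A)=\sum_{|I|=n}\ \prod_{i\in I}p_i\prod_{i\notin I}q_i\ \det(A_I)^2.\tag{2}$$

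The weights must be *admissible*, which means that $D$ is not the zero polynomial.

A *method* knows $m,n,v$. It chooses each step, and its output, as a measurable function of its *history*. The history consists of $v$, an independent random seed, and the earlier answers. Only steps are counted.

Primal-dual directions are solves with the current $y$ and $s$ as weights. Barrier directions have $p_i=s_i^{-2}$ and $q=e$. Systems with a basis matrix have weights in $\{0,1\}$. Feasible and infeasible IPMs with any separable barrier, line search or correctors are therefore covered. Note that $n$ products reveal $A$ completely.

#### 2.1.3. Tools

Let $\Gamma$ be a standard Gaussian matrix and $g$ a standard Gaussian vector. Write $\operatorname{wd}\mathcal A=\mathbb E\sup_{a\in\mathcal A}g^Ta$ and $\operatorname{rad}\mathcal A=\sup_{a\in\mathcal A}\|a\|$.

**(T1)** (Chevet, Gordon, concentration; [9, 13].) We have
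$$\mathbb E\sup_{a\in\mathcal A,\,b\in\mathcal B}a^T\Gamma b\le\operatorname{wd}\mathcal A\operatorname{rad}\mathcal B+\operatorname{wd}\mathcal B\operatorname{rad}\mathcal A.$$
For sets of unit vectors, $\mathbb E\inf_b\sup_a a^T\Gamma b\ge\operatorname{wd}\mathcal A-\operatorname{wd}\mathcal B$. A linear map $\Pi$ increases widths by a factor of at most $\|\Pi\|$. An $L$-Lipschitz function of $\Gamma$ deviates from its mean by more than $Lu$ with probability at most $2\exp(-u^2/2)$.

**(T2)** ([7, 13].) A nonzero polynomial $\pi$ of degree at most $d$ in Gaussian variables satisfies $\|\pi\|_r\le r^{d/2}\|\pi\|_2$ for $r\ge2$, and $\mathbb P(|\pi|\le\varepsilon\|\pi\|_2)\le Cd\varepsilon^{1/d}$.

**(T3)** ([18], with interlacing.) The $j$-th smallest singular value of a standard Gaussian $(l+2)\times l$ matrix lies in $[cj/\sqrt l,\,Cj/\sqrt l]$ with probability at least $1-C\exp(-cj^2)$.

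**(T4)** ([10, Ch. 4].) Let $G$ and $H$ be independent standard Gaussian matrices of sizes $l'\times l$ and $\nu\times l$, with $\nu\ge l$. Then $T=G(H^TH)^{-1/2}$ has density proportional to $\det(\mathrm{Id}+T^TT)^{-(l'+\nu)/2}$. For $\nu=l$, so does $GH^{-1}$.

**(T5)** ([22].) Any $M$ polynomials of degree at most two in $d$ real variables realize at most $(CM)^d$ sign patterns.

### 2.2. The Distribution of the Optimal Tableau

Condition on a given set $B$ being the optimal basis. Let $s\in\mathbb R^{m-n}$ and $y\in\mathbb R^n$ consist of the positive entries of $s^*$ and $y^*$. Let the columns of $Q$ be an orthonormal basis of $e^\perp\subset\mathbb R^n$. Put

$$M=A_{B^c}A_B^{-1},\quad \lambda=\frac{e^Ty}{n},\quad f=\frac{e-s}{\sqrt n},\quad g=\frac{Q^Ty}{\sqrt n},\quad R_f=\Big(\mathrm{Id}+\frac{ff^T}{1+\lambda^2}\Big)^{1/2},$$

and define $R_g$ in the same way.

**LEMMA 2.1.** *The density of $(s,y)$ on the positive orthant is proportional to*

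$$(1+\lambda^2)\Big(1+\lambda^2+\frac{\|e-s\|^2}n\Big)^{-\frac{m-n+2}2}\Big(1+\frac{\|y\|^2}n\Big)^{-\frac{n+1}2}.\tag{3}$$

*Moreover,*

$$M=\frac{fe^T}{\sqrt n}+\Big(\frac{\lambda fg^T}{1+\lambda^2}+R_fTR_g\Big)Q^T\tag{4}$$

*with $T$ independent of $(s,y)$. Each of $T$ and $T^T$ is distributed as $G\Sigma^{-1}V^T$ with independent factors. Here $G$ is standard Gaussian with the appropriate number $l$ of columns, $V$ is Haar orthogonal, and the diagonal matrix $\Sigma$ holds the singular values of a standard Gaussian $(l+2)\times l$ matrix in increasing order.*

*Proof.* Before conditioning, define $y=A_B^{-T}v$ and $s=e-Me$. Append the row $y^T/\sqrt n$ to $M$, and multiply from the right by the orthogonal matrix $(e/\sqrt n,Q)$. By (T4), the result
$$\widehat M=\begin{pmatrix}f&MQ\\ \lambda&g^T\end{pmatrix}$$
has density proportional to $\det(\mathrm{Id}+\widehat M^T\widehat M)^{-(m+1)/2}$.

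Define $T$ by (4). In $\left(\begin{smallmatrix}\mathrm{Id}&\widehat M\\-\widehat M^T&\mathrm{Id}\end{smallmatrix}\right)$, take the Schur complement of the block $\left(\begin{smallmatrix}1&\lambda\\-\lambda&1\end{smallmatrix}\right)$. This gives

$$\det(\mathrm{Id}+\widehat M^T\widehat M)=(1+\lambda^2)(\det R_f)^2(\det R_g)^2\det(\mathrm{Id}+T^TT).$$

The map $T\mapsto MQ$ has Jacobian $(\det R_f)^{n-1}(\det R_g)^{m-n}$. So the joint density factors into (3) and $\det(\mathrm{Id}+T^TT)^{-(m+1)/2}$. Optimality of $B$ means $s,y\ge0$, which does not involve $T$. Finally apply (T4) with $\nu=l+2$. ∎

We say that *$(C_t)$ holds* if the following two conditions are met.

- For all $t'\ge t$, at most $Ct'n$ entries of $z^*$ lie in $[-t',t']$.
- For all $t'\in[t,1]$, each of $[-t',0)$ and $(0,t']$ contains at least $ct'n$ entries.

Let $\mathcal R$ be the event that (P) has an optimum and $\sum|z_i^*|^3\le Cn$.

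**LEMMA 2.2.** *1. With probability at least $1-C/n$, the event $\mathcal R$ occurs and*
$$\|A\|\le C\sqrt n,\quad \|v\|\le2n,\quad \|x^*\|\asymp1,\quad \min_i|z_i^*|\ge n^{-2},\quad \|A_B^{-1}\|\le n^2.$$
*2. For $0<t\le1$, the probability that $\mathcal R$ occurs and $(C_t)$ fails is at most $C\exp(-ctn)$.*

*Proof.* The derivative of the logarithm of (3) with respect to $|z_i^*|$ is at most $C(1+|z_i^*|)$ in absolute value. Hence, given all other coordinates, and for $t\le1\le K$,

$$\mathbb P(|z_i^*|\le t)\le Ct,\qquad \mathbb P\big(|z_i^*|\le t\ \big|\ |z_i^*|\le K\big)\ge c_Kt.\tag{5}$$

*Part 1.* Apply (T1), with $\mathcal A$ the set of nonnegative unit vectors. Since $\sqrt{3/2}-1>1/5$, with probability $1-C\exp(-cn)$ we have $\|(Ax)^+\|\ge\sqrt n\|x\|/5$ for all $x$, and also $\|A\|\le C\sqrt n$ and $\|v\|\le2n$. Then all feasible points have norm at most $C$. It follows that $\|s^*\|\le C\sqrt n$ and $e^Ty^*=v^Tx^*\le Cn$. The equation $A_Bx^*=e$ gives $\|x^*\|\ge c$.

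Now fix $s$. The simplex $\{y\ge0:e^Ty\le Cn\}$ has volume at most $C^n$, and on it the first two factors of (3) vary by a factor of at most $C^n$. Comparison with the cube $[0,1]^n$ shows that the part of the simplex where $\|y\|^2>Kn$ has probability at most $C^nK^{-n/2}$. So $\|z^*\|^2\le Cn$ with probability $1-C\exp(-cn)$.

On this event the logarithmic derivative above is at most $-1$ when $|z_i^*|\ge C$. Conditionally on it, the $|z_i^*|$ are therefore dominated by independent copies of $C+\mathrm{Exp}(1)$. Chebyshev's inequality gives $\mathcal R$.

The bound on $\min|z_i^*|$ follows from (5). By the formula for the mean of an inverse Wishart matrix, $\mathbb E\|T\|_F^2\le Cn^2$. So $\|M\|\le Cn^2$ with probability $1-C/n$. The bound on $A_B^{-1}$ follows, since $AA_B^{-1}$ consists of $\mathrm{Id}$ and $M$, and $\|Ax\|\ge\sqrt n\|x\|/5$.

*Part 2.* On $\mathcal R$, for a suitable constant $K$, the set $\{i:|z_i^*|\le K\}$ contains half of $B$ and half of $B^c$. By (5), the counts in $(C_t)$ are stochastically bounded by binomial variables; for the lower bounds, condition on that set. Apply Chernoff's inequality and sum over $t'=t,2t,4t,\dots$. ∎

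## 3. A LOWER BOUND FOR ALL METHODS

### 3.1. The Distribution of the Matrix after k Steps

Step $j$ reveals $Ax_j$ and $A^Ty_j$ for certain vectors $x_j,y_j$. Let $X_j$ and $Y_j$ be the spans of $x_1,\dots,x_j$ and $y_1,\dots,y_j$. Call a method *generic* if $\dim X_j=\dim Y_j=j$ almost surely, for each of its steps.

For subspaces $X,Y$ of dimension $k$, a *leaf of order $k$* is an affine space
$$\mathcal L=A_0+\{\Delta:\Delta X=0,\ \Delta^TY=0\},$$
where $A_0$ is its element of least Frobenius norm. Let $\gamma_{\mathcal L}$ be the law of $A_0+P_{Y^\perp}GP_{X^\perp}$ with $G$ standard Gaussian. The history after $k$ steps determines the leaf $\mathcal L_k\ni A$ belonging to $X_k,Y_k$. Let $D_j$ be the polynomial (2) of step $j$, with $D_j=1$ for a product.

**THEOREM 3.1.** *For a generic method, the law of $A$ given the history after $k$ steps has density proportional to $D_1\cdots D_k$ with respect to $\gamma_{\mathcal L_k}$.*

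*Proof.* We use induction on $k$. A product conditions on a linear function of $A$, so it merely restricts the density to the new leaf.

Consider a solve. Let $\mathbf K(A)$ be the matrix of (1) and $\Psi(A)=(x,s,y)$ its solution. We work on the open subset of $\mathcal L_{k-1}$, of full measure, on which $D_k\ne0$, $x\notin X_{k-1}$ and $y\notin Y_{k-1}$. There the fibres of $\Psi$ are the leaves $\mathcal L_k$, with the zeros of $D_k$ removed. Differentiating (1) gives

$$d\Psi(\Delta)=-\mathbf K(A)^{-1}\mathbf E\Delta,\qquad \mathbf E\Delta=(\Delta x,\Delta^Ty,0).$$

The map $\mathbf E$ is constant along a fibre. Let $H$ be its range, and let primes denote projections orthogonal to $X_{k-1}$ or $Y_{k-1}$. A vector $(h_1,h_2,h_3)$ lies in $H^\perp$ exactly when $h_1'x'^T+y'h_2'^T=0$. Since $x',y'\ne0$, the rank of $\Psi$ is constant, and $H^\perp\subset Y_k\times X_k\times\mathbb R^m$. Therefore

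$$\mathbf K(A)^T(h_1,h_2,h_3)=(A^Th_1,\ h_1+p\circ h_3,\ Ah_2+q\circ h_3)$$

is constant along the fibre for every vector in $H^\perp$.

Write $J$ for the product of the nonzero singular values. Jacobi's identity for complementary minors, applied to $\mathbf K\mathbf K^T$, gives

$$J(d\Psi)=J(\mathbf E)\,J(\mathbf K^{-1}|_H)=\frac{J(\mathbf E)\,J(\mathbf K^T|_{H^\perp})}{|\det\mathbf K|}.$$

The numerator is constant along the fibre, and the denominator is $D_k$. By the coarea formula, the conditional density on the fibre is proportional to the old density divided by $J(d\Psi)$. ∎

**LEMMA 3.1.** *Let $A\sim\gamma_{\mathcal L}$ for a leaf of order $1\le k\le n/4$, and let $|I|=n$. Then $|\det A_I|$ is distributed as $|\pi|\prod_{j=k+1}^{n-2k}\chi_j$ with independent factors. Here $\pi$ is a polynomial of degree at most $2k$ in Gaussian variables, and $\chi_j$ is a chi variable with $j$ degrees of freedom. Moreover,*
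$$\mathbb E\big[\det(A_I)^2\,\mathbf 1_{\{\|A\|\le R\}}\big]\le R^{4k}\,n!\,.$$

*Proof.* Choose orthonormal bases of $\mathbb R^n$ and $\mathbb R^I$. In $\mathbb R^n$ let the first $k$ vectors span $X$. In $\mathbb R^I$ let their span contain the projection of $Y$. Then the first $k$ columns of $A_I$ are deterministic, and the lower right block is standard Gaussian and independent of the rest.

After a rotation of the last $n-k$ rows, the last $n-2k$ rows have the form $(0,G)$. Call the first $2k$ rows $(R_1,R_2)$. If $U$ is an orthonormal basis of $\ker G$, then

$$|\det A_I|=\det(GG^T)^{1/2}\,|\det(R_1,R_2U)|.$$

The first factor is distributed as $\prod_{j=k+1}^{n-k}\chi_j$ and is independent of the second, which is at most $\|A\|^{2k}$. This proves the inequality.

The second factor times $\prod_{j=n-2k+1}^{n-k}\chi_j$ is distributed as $|\det(R_1,R_2\Gamma)|$, with $\Gamma$ an independent standard Gaussian $(n-k)\times k$ matrix. This determinant is $\pi$. ∎

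**COROLLARY 3.1.** *For a generic method and $k\le n/4$, every event $\mathcal E$ satisfies*
$$\mathbb P(\mathcal E\mid\text{history})\le\exp(Ck^2\ln n)\,\gamma_{\mathcal L_k}(\mathcal E)^{1/2}.$$
*The event may also involve further independent random variables.*

*Proof.* Let $k\ge1$ and $\Lambda=n^{Ck}$. We have $\|\chi_j^2\|_{2k}\le j\exp(2k/j)$ and $\mathbb E\ln\chi_j^2\ge\ln j-2/j$. With (T2) and Lemma 3.1, this shows that each nonzero $W=\det(A_I)^2$ satisfies

$$\|W\|_{2k}\le\Lambda\,\mathbb EW,\qquad \mathbb E\ln W\ge\ln\mathbb EW-\ln\Lambda$$

under $\gamma_{\mathcal L_k}$. Both inequalities pass to the nonnegative combinations $D_j$, by Minkowski's inequality and the concavity of the logarithm.

Hölder's inequality now gives $\|\prod D_j\|_2\le\Lambda^k\prod\mathbb ED_j$. Jensen's inequality gives $\mathbb E\prod D_j\ge\Lambda^{-k}\prod\mathbb ED_j$. The claim follows from Theorem 3.1 and the Cauchy–Schwarz inequality. ∎

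This estimate is uniform in the weights, however ill-conditioned the systems are.

### 3.2. The Distribution of the Optimum after k Steps

In Sections 3.2 and 3.3 the method is generic and makes at most $\ln n$ steps.

For the analysis only, replace $e$ and $v$ in (P) by $e+\eta g_1$ and $v+\eta g_2$. Here $\eta=n^{-10}$, and $g_1,g_2$ are independent standard Gaussian vectors unknown to the method. Let $(x,s,y)$ denote the optimum of the perturbed problem.

Let $\mathcal G$ be the event that Lemma 2.2(1) and $(C_{n^{-1/2}})$ hold and that $\|g_1\|,\|g_2\|\le C\sqrt n$. It has probability at least $1-C/n$. On $\mathcal G$ the perturbation preserves $B$ and moves the optimum by at most $n^{-6}$. Thus $s-y$ also satisfies $(C_{n^{-1/2}})$, with adjusted constants.

Fix a history, with spaces $X,Y$ of dimension $k$. We measure progress by

$$\delta=\max\big(\operatorname{dist}(x,X),\ \operatorname{dist}(y,Y)/\sqrt n\big).$$

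Put $Z=\mathbb Re+AX+Y$. A *parameter* is a tuple $\omega=(\bar x,\bar z,\sigma,\sigma',\theta)$ with $\bar x\in\mathbb Rv+X+A^TY$, $\bar z\in Z$ and $\sigma,\sigma',\theta>0$. It defines a probability measure $\mathbb P_\omega$ on triples $(x,s,y)$ by

$$x\sim N\big(\bar x,\tfrac{\sigma'^2}n\mathrm{Id}\big),\qquad \zeta\sim N(\bar z,\sigma^2\mathrm{Id}),\qquad s=\zeta^+,\quad y=\zeta^-/\theta,$$

with $x$ and $\zeta$ independent.

**LEMMA 3.2.** *The history determines a set $\Omega$ of at most $\exp(C\ln^2n)$ parameters and a map $(x,s,y)\mapsto\omega\in\Omega$ with the following properties.*

*1. On $\mathcal G\cap\{\delta\ge n^{-1/5}\}$ we have $\sigma'\asymp\sigma$, and up to factors $1\pm1/n$,*
$$\sigma^2=\operatorname{dist}(x,X)^2+\eta^2,\qquad n\sigma'^2/\theta^2=\operatorname{dist}(y,Y)^2+\eta^2.\tag{6}$$

*2. Let $\mathcal E_\omega$, $\omega\in\Omega$, be sets determined by the history with $\mathbb P_\omega(\mathcal E_\omega)\le\exp(-n^{1/10})$. Then*
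$$\mathbb P\big(\mathcal G,\ \delta\ge n^{-1/5},\ (x,s,y)\in\mathcal E_{\omega(x,s,y)}\big)\le\exp(-n^{1/10}/3).$$

*Proof.* First let $A=A_0+G'$ have the law $\gamma_{\mathcal L}$. We bound the density $\varphi$ of $(x,s,y)$, restricted to $\mathcal G\cap\{\delta\ge n^{-1/5}\}$, on the orthant of a basis $I$. Put $x'=P_{X^\perp}x$, $y'=P_{Y^\perp}y$ and

$$\sigma^2=\|x'\|^2+\eta^2,\qquad \tau^2=\|y'\|^2+\eta^2,\qquad \hat x=x'/\sigma,\qquad \hat y=y'/\tau,$$

$$a=(e-s-A_0x)/\sigma,\qquad a'=(v-A_0^Ty)/\tau.$$

The equality constraints say that $(a,a')$ is the value of the Gaussian vector

$$U=\big((G'x-\eta g_1)/\sigma,\ (G'^Ty-\eta g_2)/\tau\big).$$

In particular, $\varphi$ vanishes unless $\|a\|,\|a'\|\le C\sqrt n$.

For fixed $A$, the map $(x,s_{I^c},y_I)\mapsto(Ax+s,A^Ty)$ has Jacobian $\det(A_I)^2$. For fixed $(x,y)$, conditioning on $G'x$ and $G'^Ty$ leaves $A$ Gaussian on a leaf of order $k+1$. So Lemma 3.1 gives

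$$\varphi\le n^{C(k+1)}\,n!\ \sigma^{-m}\tau^{-n}\,\varphi_U(a,a'),$$

where $\varphi_U$ is the density of $U$.

The covariance $\Theta$ of $U$ is the identity on a subspace of codimension $2k+2$, and its eigenvalues are at least $n^{-C}$. Its quadratic form at $(g,h)$ is at most $\|g\|^2+\|h\|^2+2(g^T\hat y)(h^T\hat x)$. For $t>0$ choose

$$g=a+t\hat y,\qquad h=a'-(n/t)\hat x.$$

Apply the inequality $u^T\Theta^{-1}u\ge2u^Tw-w^T\Theta w$ with $u=(a,a')$ and $w=(g,h)$. We obtain

$$u^T\Theta^{-1}u\ \ge\ \|g\|^2+\|h\|^2-2n-2\,(g^T\hat y-n/t)(h^T\hat x+t).$$

Since $\delta\ge n^{-1/5}$, one of $\|\hat y\|,\|\hat x\|$ is at least $1/2$. The corresponding bracket then vanishes for some $t\asymp\sqrt n$, and we take this $t$. Let $\phi$ denote standard Gaussian densities. Stirling's formula gives

$$\varphi\le n^{C(k+1)}\cdot n^n\sigma^{-m}\tau^{-n}\phi(g)\phi(h).\tag{7}$$

Now define
$$\theta=\frac{t\sigma}\tau,\qquad \sigma'=\frac{t\sigma}{\sqrt n},\qquad \bar z=e-A_0x-\theta P_Yy,\qquad \bar x=P_Xx+\frac\theta n(v-A_0^Ty).$$
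This is a parameter $\omega$ satisfying Part 1. We have $s-\theta y=\bar z-\sigma g$ and $x=\bar x-\sigma'h/\sqrt n$. Hence the second factor in (7) is exactly the density of $\mathbb P_\omega$ at $(x,s,y)$.

The parameter has at most $4k+5$ coordinates. They are bounded by $n^C$, the three scalars are at least $n^{-C}$, and $\|g\|,\|h\|\le C\sqrt n$. Round $\omega$ to a grid $\Omega$ of mesh $n^{-C'}$, with $C'$ large. This preserves Part 1 and changes the density by a bounded factor.

Integrating (7) and summing over $\Omega$ bounds the probability in Part 2, under $\gamma_{\mathcal L}$, by $\exp(C\ln^2n-n^{1/10})$. Corollary 3.1 transfers the bound to the true conditional law. ∎

Call a property of $(x,s,y)$ *typical* if, for each $\omega$, it fails with $\mathbb P_\omega$-probability at most $\exp(-n^{1/10})$. The property may depend on the history and on $\omega$. We shall use a bounded number of typical properties after each step.

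From now on we assume $\mathcal G$, and we assume that these properties hold for $\omega=\omega(x,s,y)$ whenever $\delta\ge n^{-1/5}$. By Lemma 3.2, this excludes an event of probability at most $C/n$.

The inequalities of Hoeffding and Bernstein show that the following properties are typical. Means and variances refer to $\mathbb P_\omega$, and $\varepsilon=1/\ln n$.

**(a)** For each of the intervals $(-\infty,0)$, $[-\sigma,\sigma]$, $[-2\sigma,2\sigma]$, $[-\varepsilon\sigma,0)$ and $(0,\varepsilon\sigma]$, the number of $\zeta_i$ in it is within $n^{0.6}$ of its mean.

**(b)** $\operatorname{dist}(x,X)^2\ge\sigma'^2(1-n^{-0.4})$.

**(c)** $\operatorname{dist}(\zeta^-,Y)^2\ge\frac12\operatorname{dist}(\mathbb E\zeta^-,Y)^2+\sum_i\operatorname{Var}\zeta_i^--\sigma^2n^{0.6}$.

**(d)** $\sum_{i\in S}(\zeta_i-\bar z_i)^2\le\sigma^2(2|S|+n^{0.6})$ for all $S$ in a family of $\exp(C\ln^2n)$ sets determined by the history.

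For (c), note that $\xi=\zeta^--\mathbb E\zeta^-$ has independent $C\sigma$-subgaussian entries. Apply Bernstein's inequality to $\|\xi\|^2$, and bound by $\sigma n^{0.2}$ the components of $\xi$ along $P_{Y^\perp}\mathbb E\zeta^-$ and along an orthonormal basis of $Y$.

**LEMMA 3.3.** *There is a constant $K$ with the following property. If $\delta\ge n^{-1/5}$, then $\theta\asymp1$ and $\sigma\asymp\delta$, the set $S(\omega)=\{i:|\bar z_i|\le K\sigma\}$ has at least $c\sigma n$ elements, and*

$$\operatorname{dist}(\bar z^-,Y)^2\le C\sigma^3n.\tag{8}$$

*Proof.* By (6), $\max(\sigma,\sigma/\theta)\asymp\delta\le C$. If $|\bar z_i|\le\sigma\ln n$, the probabilities that $\zeta_i$ lies in $(0,\varepsilon\sigma]$ and in $[-\varepsilon\sigma,0)$ differ by a bounded factor. Otherwise both are below $1/n$. By (a), each of the two counts
$$\#\{i:0<s_i\le\varepsilon\sigma\},\qquad\#\{i:0<y_i\le\varepsilon\sigma/\theta\}$$
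is at most $C$ times the other plus $Cn^{0.6}$. By $(C_{n^{-1/2}})$, one of them is at least $c\varepsilon\delta n\gg n^{0.6}$. So both are, and $(C_{n^{-1/2}})$ gives $\min(\sigma,\sigma/\theta)\ge c\delta$. This proves the first two claims.

Put $\pi_i=\mathbb P_\omega(|\zeta_i|\le\sigma)$ and $\pi_i'=\mathbb P_\omega(|\zeta_i|\le2\sigma)$. By (a), $\sum\pi_i\asymp\sum\pi_i'\asymp\sigma n$. For $i\notin S(\omega)$, the ratio $\pi_i/\pi_i'$ tends to zero uniformly as $K\to\infty$. Hence $|S(\omega)|\ge c\sigma n$ for a large constant $K$.

Put $P_i=\mathbb P_\omega(\zeta_i<0)$. Exactly $n$ entries of $\zeta$ are negative, since a basis has $n$ elements. So (6), (b) and (a) give

$$\operatorname{dist}(\zeta^-,Y)^2=\theta^2\operatorname{dist}(y,Y)^2\le\sigma^2(n+Cn^{0.6})\le\sigma^2\Big(\sum P_i+Cn^{0.6}\Big).$$

On the other hand, $\operatorname{Var}\zeta_i^-\ge\operatorname{Cov}(\zeta_i^-,\zeta_i)^2/\sigma^2=\sigma^2P_i^2$. With (c) we get

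$$\tfrac12\operatorname{dist}(\mathbb E\zeta^-,Y)^2\le\sigma^2\sum P_i(1-P_i)+C\sigma^2n^{0.6}.$$

Gaussian tail estimates give $P_i(1-P_i)\le C\pi_i$ and $(\mathbb E\zeta_i^--\bar z_i^-)^2\le C\sigma^2\pi_i$. Summing over $i$ proves (8). ∎

### 3.3. The Progress of a Single Step

A step confines each pair $(s_i,y_i)$ to a line, whereas the optimal pair lies on the two half-axes. For the undecided indices $i\in S(\omega)$, no line fits well. Estimate (8) is sharp enough to turn this into a bound on the total progress. We write $\delta_j,Z_j,\Omega_j$ for the quantities after $j$ steps.

**LEMMA 3.4.** *If $\delta_j\ge n^{-1/10}$, then $\delta_{j+1}\ge c\,\delta_j$.*

*Proof.* Let $\omega\in\Omega_j$ be the parameter after $j$ steps, and put $S=S(\omega)$.

If step $j+1$ is a solve, scale the last equations of (1) so that $p+q=e$. With $\vartheta=s_{j+1}-y_{j+1}$, the answer satisfies $s_{j+1}=r+q\circ\vartheta$ and $y_{j+1}=r-p\circ\vartheta$. Hence

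$$Z_{j+1}\subset Z_j+\operatorname{span}(b,\ r,\ p\circ\vartheta,\ q\circ\vartheta).$$

For a product the same inclusion holds with $b=q=0$, $p=e$, $r=y_{j+1}$ and $\vartheta=Ax_{j+1}$.

So for any $\hat s,\hat y\in Z_{j+1}$, the points $(\hat s_i,\hat y_i)$ lie on sets of the form

$$\ell_i=(f_i,f_i')+\mathbb R\,(\lambda_1p_i+\lambda_2q_i,\ \lambda_3p_i+\lambda_4q_i),\qquad f,f'\in Z_j+\operatorname{span}(b,r).$$

These systems of lines, or points, form a family with at most $4j+10$ real parameters. The family is determined by the history after $j$ steps.

Take the three axis-parallel squares of side $\sigma/5$ centred at $(\sigma,0)$, $(2\sigma,0)$ and $(0,\sigma)$. No line meets all three. Whether $\ell_i$ meets a given square is decided by the signs of a bounded number of polynomials of degree at most two in the parameters. By (T5), at most $\exp(C\ln^2n)$ patterns of missed squares occur.

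Fix a pattern, and choose one missed square for each $i\in S$. Under $\mathbb P_\omega$ with $\theta\asymp1$, the point $(s_i,y_i)$ lies within $\sigma/20$ of the centre of this square with probability at least $c$, independently for different $i$. Thus this happens for at least $c|S|$ indices, except with probability $\exp(-c|S|)$.

Requiring this for all patterns, whenever $\theta\asymp1$ and $|S|\ge cn^{0.9}$, is a typical property. By Lemma 3.3 it applies to our $\omega$. Therefore

$$\sum_{i\in S}\big[(s_i-\hat s_i)^2+(y_i-\hat y_i)^2\big]\ \ge\ c\,\delta_j^2\,|S|\qquad\text{for all }\hat s,\hat y\in Z_{j+1}.\tag{9}$$

Suppose that $\delta_{j+1}<n^{-1/5}$. For $\hat s=e-AP_{X_{j+1}}x$ and $\hat y=P_{Y_{j+1}}y$, the left side of (9) is at most $Cn^{0.6}$. The right side is at least $cn^{0.7}$, a contradiction.

So Lemma 3.3 applies after $j+1$ steps. Let $\bar z,\sigma,\theta$ now belong to the new parameter. Choose $\hat y=P_{Y_{j+1}}\bar z^-/\theta$ and $\hat s=\bar z+\theta\hat y$. Use (8), and use (d) for the family $\{S(\omega'):\omega'\in\Omega_j\}$. The left side of (9) is then at most

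$$C\delta_{j+1}^2\big(|S|+n^{0.6}+\delta_{j+1}n\big)\le C\delta_{j+1}^2|S|,$$

because $\delta_{j+1}n\le\delta_jn\le C|S|$. Comparison with (9) finishes the proof. ∎

### 3.4. The Number of Steps

**THEOREM 3.2.** *For Gaussian data with $3n\le m\le\kappa n$, there are constants $c\in(0,1)$ and $C$ with the following property. Let any method output a set $\widehat B$ after $k\le c\ln n$ steps. Then, with probability at least $1-C/n$, the problem has an optimum and*
$$|\widehat B\,\triangle\,B|\ge c^{k+1}n.$$
*In particular, a method that almost surely finds $B$ or $x^*$, when they exist, makes $\Omega(\ln n)$ steps on average.*

*Proof.* First let the method be generic. We have $\delta_0\ge\|x\|\ge c$. If the constant in $k\le c\ln n$ is small enough, Lemma 3.4 gives $\delta_k\ge c^{k+1}\ge n^{-1/10}$ by induction.

The set $\widehat B$ is determined by the history. Under $\mathbb P_\omega$, each $\zeta_i$ with $i\in S(\omega)$ takes either sign with probability at least $c$, independently. So it is typical that $\widehat B$ misclassifies at least $c|S(\omega)|$ indices whenever $|S(\omega)|\ge cn^{0.9}$. Lemma 3.3 gives the claim.

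For a general method, fix its seed. At the cost of doubling $k$, let solves and products alternate. Normalize $p\in[0,1]^m$ and $q=e-p$, and encode $\widehat B$ by its indicator vector. By the theorems of Lusin and Tietze, there are continuous decision rules that reproduce the whole run with probability at least $1-1/n$.

In these rules, replace $p$ by $(1-\epsilon)p+\epsilon e/2$, keep $q=e-p$, and round the output. Also add independent Gaussian noise of size $\epsilon$ to all right-hand sides and all vectors to be multiplied. Given $A$ and the past, each $(x_j,y_j)$ now has a density, so the new method is generic.

The solution of a regular linear system depends continuously on its data. Hence each reproduced run is the limit of the perturbed runs as $\epsilon\to0$. For small $\epsilon$, the two methods have the same output with probability at least $1-2/n$. The generic case applies, with constants independent of $\epsilon$.

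Finally, one product computes $B$ from $x^*$. ∎

## 4. AN ALGORITHM AND A TERMINATION PROCEDURE

### 4.1. An Error Bound at Every Scale

A *pair* $(s,y)$ satisfies $s\in e+\operatorname{range}A$ and $A^Ty=v$, with no sign conditions. For a pair we write $z=s-y$ and $\rho=\min(s,y)$.

A *direction* $\Delta=(\Delta s,\Delta y)$ is a difference of two pairs. We regroup it as

$$(u_i,w_i)=(\Delta s_i,\Delta y_i)\ \text{ for }i\in B,\qquad (u_i,w_i)=(\Delta y_i,\Delta s_i)\ \text{ for }i\notin B.$$

Then $u^Tw=0$. If $\Delta=(s-s^*,y-y^*)$ is the *error* of a pair, then $\{s_i,y_i\}=\{u_i,\ |z_i^*|+w_i\}$. Summing the identities $(s_i-\rho_i)(y_i-\rho_i)=0$ gives

$$\rho^T(u+w)=\|\rho\|^2+\gamma,\qquad\text{where }\gamma=\sum_i|z_i^*|(u_i-\rho_i)\ge0.\tag{10}$$

For a *scale* $t\in[1/n,1]$ put

$$N=tn,\qquad E_t=t\sqrt N,\qquad \alpha_i=\max(1,|z_i^*|/t),$$

$$\ell(a)=N^{-1/2}\sum\sqrt{\alpha_i}\,|a_i|,\qquad \|a\|_t=\max(\|a\|,\ell(a)).$$

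Let $[\,\cdot\,]_t$ be the dual norm, and put $|\Delta|_t=\|u\|+[w]_t$. We have $[w]_t\le\|w\|$. By duality, every $w$ splits as

$$w=w'+w''\quad\text{with}\quad\|w'\|\le[w]_t,\qquad|w_i''|\le\sqrt{\alpha_i/N}\ [w]_t.\tag{11}$$

Call $t$ *good* if $(C_t)$ holds and every direction satisfies

$$|\Delta|_t\le\frac C{\sqrt N}\Bigg(\sum_{i\notin J}\min\Big(\sqrt{\alpha_i},\frac{|z_i^*|}t\Big)|u_i|+\sum_{i\notin J,\ |z_i^*|\le t}w_i^-\Bigg)\tag{12}$$

for every index set $J$ with $\sum_{i\in J}\alpha_i\le c_0N$.

**LEMMA 4.1.** *For suitable constants $c_0$ and $C$, the probability that $\mathcal R$ occurs and $t$ is not good is at most $C\exp(-cN)$.*

*Proof.* We may assume that $N$ is large. Condition on a $z^*$ that satisfies $\mathcal R$ and $(C_t)$. Each event used below fails with probability at most $C\exp(-cN)$, once the auxiliary constants are fixed. We first prove

$$|\Delta|_t\le C\big(\ell(u)+\nu(w)\big),\qquad\text{where }\nu(w)=N^{-1/2}\sum_{|z_i^*|\le t}w_i^-.\tag{13}$$

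It suffices to treat $(\Delta s,0)$ and $(0,\Delta y)$ separately. On the relevant coordinates these satisfy $w=Mu$ and $w=-M^Tu$.

Insert (4). The matrices $R_f-\mathrm{Id}$ and $R_g-\mathrm{Id}$ are bounded multiples of $ff^T$ and $gg^T$. The entries of $f$ and $Qg$ are at most $C(1+|z_i^*|)/\sqrt n$ in absolute value. In the second case, $-QG$ is distributed as $\mathrm{Id}-ee^T/n$ times a standard Gaussian matrix, which we again call $G$. So in both cases, provided $\|G\|\le C\sqrt n$,

$$w=G\xi+\beta,\qquad\xi=\Sigma^{-1}V^T\Pi u,\qquad|\beta_i|\le C(1+|z_i^*|)\big(\|\xi\|+\|u\|/\sqrt n\big).$$

Here $\Pi=R_gQ^T$ or $\Pi=R_f$. Thus $\|\Pi\|\le C$ and $\|\Pi u\|\ge\|u\|-\ell(u)$.

We have $|z_i^*|\le\sqrt{\alpha_i}$ unless $|z_i^*|>1/t$. The latter entries have squared norm at most $t\sum|z_i^*|^3\le CN$. Hence $[\beta]_t\le C(\sqrt N\|\xi\|+\|u\|)$.

For $\mu\le1$ let $\mathcal B_\mu=\{a:\|a\|\le1,\ \ell(a)\le\mu\}$. For $a\in\mathcal B_\mu$ and any vector $h$,

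$$h^Ta\le\sqrt{\mu N}+\Big(\sum_i\big((|h_i|-\sqrt{\alpha_i/\mu})^+\big)^2\Big)^{1/2}.$$

For standard Gaussian $h$, the sum has mean at most $C\mu^2\sum\alpha_i^{-2}\le C\mu^2N$, by $(C_t)$. Therefore $\operatorname{wd}\mathcal B_\mu\le C\sqrt{\mu N}$.

Let $k=\lceil\varepsilon N\rceil$ for a small constant $\varepsilon$. Write $\xi=\xi'+\xi''$, where $\xi'$ consists of the first $k$ coordinates.

*Part 1: The large singular values.* Let $W$ be $\Sigma^{-1}$ with its first $k$ entries set to zero. By (T3), $\|W\|_F\le C\sqrt{n/k}$ and $\|W\|\le C\sqrt n/k$. Consider the seminorm

$$\Phi(R)=\sqrt N\operatorname{rad}(WR\Pi\mathcal B_1)+\operatorname{wd}(WR\Pi\mathcal B_1).$$

For a square standard Gaussian $\Gamma$, (T1) shows that $\Phi(\Gamma/\sqrt n)$ has mean at most $C_\varepsilon$. It is also $C_\varepsilon N^{-1/2}$-Lipschitz in $\Gamma$. So $\mathbb E\exp(N\Phi(\Gamma/\sqrt n))\le\exp(C_\varepsilon N)$.

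As in [15], realize $V^T$ as the polar factor of $\Gamma$. Then $\mathbb E[\Gamma\mid V]$ equals $V^T$ times a scalar of order $\sqrt n$. The inequalities of Jensen and Markov give $\Phi(V^T)\le C_\varepsilon$. Applying (T1) to $G$, we obtain for all $u$

$$\sqrt N\|\xi''\|+[G\xi'']_t\le C_\varepsilon\|u\|_t,\qquad[G\xi']_t\le C\sqrt N\|\xi'\|.$$

*Part 2: The small singular values.* Let $O$ be the set of row indices of $G$ with $|z_i^*|\le t$. Then $|O|\asymp N$. On $O$ we have $|\beta_i|\le C_0\|\xi'\|+C_\varepsilon\|u\|_t/\sqrt N$, with $C_0$ independent of $\varepsilon$.

For a fixed unit vector $\xi'$, the sum $\sum_{i\in O}((G\xi')_i+C_0)^-$ is at least $cN$, except with probability $\exp(-cN)$. These constants do not depend on $\varepsilon$. The relevant $|O|\times k$ block of $G$ has norm at most $C\sqrt N$, so the sum is $CN$-Lipschitz in $\xi'$. For small $\varepsilon$, a net of size $C^k$ extends the lower bound to all unit vectors.

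Fix such an $\varepsilon$. Together with Part 1, the lower bound gives $\sqrt N\|\xi'\|\le C(\nu(w)+\|u\|_t)$. Hence

$$\sqrt N\|\xi\|+[w]_t\le C\big(\nu(w)+\ell(u)+\|u\|\big).\tag{14}$$

*Part 3: The norm of $u$.* Let $k'=\lceil\varepsilon'N\rceil$. The first $k'$ columns of $V$ span, in distribution, the row space of a standard Gaussian matrix $\Gamma$ with $k'$ rows. By (T3) and $\|\Gamma\|\le C\sqrt n$, we have $\|\xi\|\ge c\|\Gamma\Pi u\|/k'$.

If $\|u\|=1$ and $\ell(u)\le\mu\le1/2$, then $\Pi u/\|\Pi u\|$ lies in $2\Pi\mathcal B_\mu$. For small $\mu=\mu(\varepsilon')$, this set has width at most $\sqrt{k'}/8$. Then (T1) gives $\|\Gamma\Pi u\|\ge\sqrt{k'}/4$ for all such $u$. Consequently all $u$ satisfy

$$\|u\|\le C\sqrt{\varepsilon'N}\,\|\xi\|+\ell(u)/\mu,$$

with $C$ independent of $\varepsilon'$. For small $\varepsilon'$, this and (14) imply (13).

*Part 4: Removing indices.* Add to $J$ all indices with $|z_i^*|\le c_0t$. Under $(C_{c_0t})$, the enlarged set satisfies $\sum\alpha_i\le Cc_0N$. By (11) and the Cauchy–Schwarz inequality, it contributes at most $C\sqrt{c_0}\,|\Delta|_t$ to the right side of (13). For small $c_0$, this is absorbed by the left side. The remaining indices satisfy $\sqrt{\alpha_i}\le|z_i^*|/(c_0t)$, and (12) follows. ∎

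**LEMMA 4.2.** *There are constants $c_1$ and $C_1\ge1$ with the following property. Let $t$ be good. Suppose that a pair satisfies $\|\rho\|_t\le c_1E_t$, or that it is nonnegative with $s^Ty\le E_t^2$. Then*

$$|z_i-z_i^*|\le\tfrac14|z_i^*|+C_1t+d_i\quad\text{for all }i,\qquad\text{where }d\ge0,\ \|d\|\le C_1E_t.\tag{15}$$

*In particular, $z$ and $z^*$ differ in at most $CN$ signs.*

*Proof.* In the first case use $|u_i|\le(u_i-\rho_i)+|\rho_i|$ and $w_i^-\le|z_i^*|+|\rho_i|$ in (12), with $J=\emptyset$. This gives
$$|\Delta|_t\le C(\gamma/E_t+\|\rho\|_t+E_t).$$
By (10), $\gamma\le\|\rho\|_t|\Delta|_t$. So $|\Delta|_t\le CE_t$ if $c_1$ is small.

In the second case $u\ge0$, $w_i^-\le|z_i^*|$ and $s^Ty=\sum|z_i^*|u_i$. Then (12) gives $|\Delta|_t\le CE_t$ directly.

Now (15) follows from (11) and the inequality $Ct\sqrt{\alpha_i}\le|z_i^*|/4+C_1t$. A wrong sign requires $|z_i^*|\le4C_1t$ or $d_i\ge t$, and at most $CN$ indices qualify. ∎

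This error bound converts Theorem 3.2 into a statement about the reduction of the duality gap.

**COROLLARY 4.1.** *In the setting of Theorem 3.2, with a smaller constant $c$, let a method output $x$ and $y$ after $k\le c\ln n$ steps. The probability that both are feasible and $e^Ty-v^Tx<c^{k+1}\,v^Tx^*$ is at most $C/n$.*

*Proof.* One further product gives $s=e-Ax$ and $\widehat B=\{i:s_i<y_i\}$. With the constants of Theorem 3.2 and Lemma 4.2, take $t=c^{k+2}/(2C)$. In the stated range of $k$ we have $t\ge n^{-1/2}$, so $t$ is good with probability at least $1-C/n$.

A gap $s^Ty\le t^3n$ would then give $|\widehat B\triangle B|\le Ctn<c^{k+2}n$. By Theorem 3.2 this has probability at most $C/n$. Finally, $v^Tx^*\le Cn$ on the event of Lemma 2.2(1). ∎

### 4.2. Algorithm and Complexity Analysis

For $F\in\{-1,0,1\}^m$ put

$$r_F(s,y)=(e-F)\circ s+(e+F)\circ y.$$

One solve finds the pair, or the direction, with a prescribed value of $r_F$. The constants $K$ (a power of two), $L$, $C_2$ and $C_3$ are fixed in the proofs below.

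**ALGORITHM 1** (PROCEDURE CUT).

*Input:* $F$ and a closed convex set $\mathcal K\ni0$.

1. Set $r^1:=0$. For $j=1,\dots,L$ carry out lines 2–4.
2. Compute the pair with $r_F=r^j$, and let $\rho^j$ be its vector $\min(s,y)$.
3. Compute the direction with $r_F=F\circ\rho^j$, and set $h^j:=\rho^j+\Delta s-\Delta y$.
4. Let $r^{j+1}$ be the Euclidean projection of $r^j$ onto $\{r\in\mathcal K:(h^j)^T(r^j-r)\ge\|\rho^j\|^2\}$.

*Output:* the pair from line 2 with the smallest $\|\rho^j\|$. The procedure *fails* if the weights are inadmissible or the set in line 4 is empty.

**ALGORITHM 2** (SCALING METHOD).

1. *Phase I.* Set $t:=1/K$. Obtain $z^{(t)}$ from CUT$(0,\mathbb R^m)$.
2. *Phase II.* While $t\ge2/n$ and CUT has not failed:
   - Set $\tau:=Kt$. Set $F_i:=\operatorname{sign}z_i^{(t)}$ if $|z_i^{(t)}|>2\tau$, and $F_i:=0$ otherwise.
   - Set $\mathcal K:=\{r:\sum_i\max(\tau,|z_i^{(t)}|)\,|r_i|\le C_2\tau^3n\}$.
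   - Obtain $z^{(t/2)}$ from CUT$(F,\mathcal K)$, and halve $t$.
3. *Termination.* Go through the stored scales $t$ in increasing order, as long as $C_3(tn)^{3/2}<n$:
   - Let $U$ consist of the $\lceil C_3(tn)^{3/2}\rceil$ indices with the smallest $|z_i^{(t)}|$. Set $F_i:=0$ on $U$ and $F_i:=\operatorname{sign}z_i^{(t)}$ elsewhere.
   - If the weights are admissible, use $|U|+1$ solves to obtain the affine space of pairs whose $r_F$ vanishes outside $U$.
   - If this space contains a nonnegative pair with $s^Ty=0$, output it with its $x$ and stop.
4. Read $A$ by $n$ products and solve the problem directly.

Line 3 of CUT computes a gradient, as we now check. For two directions,
$$(\Delta s-\Delta y)^Tr_F(\Delta')=\Delta s^T\Delta s'-\Delta y^T\Delta y'-(\Delta s-\Delta y)^T\big(F\circ(\Delta s'-\Delta y')\big)$$
is symmetric in $\Delta$ and $\Delta'$. So the linear map $r_F(\Delta)\mapsto\Delta s-\Delta y$ is symmetric. Let $f(r)=s+y$ for the pair with $r_F=r$. Since $f(r)=r+F\circ z$, the vector $h^j$ is the gradient of the affine function $r\mapsto(\rho^j)^Tf(r)$.

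By (10), the halfspace in line 4 therefore contains $r^*=r_F(s^*,y^*)$. If also $r^*\in\mathcal K$, the projections satisfy

$$\|r^j-r^*\|\le\|r^*\|,\qquad\sum_j\|r^{j+1}-r^j\|^2\le\|r^*\|^2.\tag{16}$$

**THEOREM 4.1** (Correctness of PROCEDURE CUT). *The constants $K,C_2,L$ can be chosen so that the following holds on $\mathcal R$.*

*1. The output of Phase I satisfies $\|\rho\|_{1/K}\le c_1E_{1/K}$.*

*2. If $z^{(t)}$ satisfies (15) and $Kt$ is good, then the next call of CUT does not fail, and its output satisfies $\|\rho\|_{t/2}\le c_1E_{t/2}$.*

*Proof. Part 1.* Here $r^*=|z^*|$ and $r^{j+1}=r^j-\rho^j$. By (16), the output has $\|\rho\|^2\le Cn/L$. Moreover, $\|\rho\|_{1/K}\le CK\|\rho\|$ and $E_{1/K}=K^{-3/2}\sqrt n$. It suffices to take $L$ large in terms of $K$.

*Part 2.* In this part, $N$, $\alpha_i$ and $E$ refer to the scale $\tau=Kt$. Write $z=z^{(t)}$ and put

$$\tilde\alpha_i=\max(1,|z_i|/\tau),\qquad S=\{i:F_i=0\},\qquad J=\{i:d_i>\tau\alpha_i/4\},$$

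with $d$ from (15). Let $K\ge4C_1$. For $i\notin J$ we have $|z_i-z_i^*|\le\frac34\tau\alpha_i$. For such $i$ this implies:

- $\tilde\alpha_i\asymp\alpha_i$;
- $i\in S$ if $|z_i^*|\le\tau$, and $|z_i^*|\le8\tau$ if $i\in S$;
- $F_i=\operatorname{sign}z_i^*$ if $i\notin S$.

On $J$, both $\alpha_i$ and $\tilde\alpha_i$ are at most $7d_i/\tau$. So $\sum_J(\alpha_i^2+\tilde\alpha_i^2)\le CK^{-3}N$. Fix $K$ so that this is at most $c_0N$. Then also

$$\sum_{i\in S\cup J}(\alpha_i^2+\tilde\alpha_i^2)\le CN.\tag{17}$$

*The linear system.* Let $\Delta$ be a direction and $r=r_F(\Delta)$. On $S$ we have $r_i=u_i+w_i$. Outside $S$, one of $u_i,w_i$ equals $r_i/2$, and outside $S\cup J$ it is $u_i$. Since $u^Tw=0$,

$$\|u_S\|^2+\|w_S\|^2=\|r_S\|^2+2\sum_{i\notin S}u_iw_i\le\|r\|_\tau^2+\|r\|_\tau|\Delta|_\tau.$$

By (12), $|\Delta|_\tau\le C(\|r\|_\tau+\|u_S\|+\|w_S\|)$. Together these give

$$|\Delta|_\tau\le C\|r_F(\Delta)\|_\tau.\tag{18}$$

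In particular, the system is regular and the weights are admissible.

*The iterates.* The vector $r^*$ vanishes outside $S\cup J$, and $|r_i^*|\le2\tau\alpha_i$. By (17), $\|r^*\|\le CE$, and $r^*\in\mathcal K$ for a suitable $C_2$. So CUT does not fail, and (16) holds.

Introduce the stronger norm
$$\|a\|_\bullet=\|a\|+N^{-1/2}\sum\alpha_i|a_i|.$$
From $r^j\in\mathcal K$, (16) and (17) we get $\|r^j\|_\bullet\le CE$, and likewise for $r^*$. By (18), the error $(u,w)$ of the $j$-th pair satisfies $\|u\|+[w]_\tau\le CE$.

We claim that $\|\rho^j\|_\bullet\le CE$. We have
$$|\rho_i^j|\le|u_i|+(|w_i|-|z_i^*|)^+.$$
The bound $\|u\|_\bullet\le CE$ follows from (17) and from $u_i=r_i^j/2$ outside $S\cup J$. By (11),

$$(|w_i|-|z_i^*|)^+\le C\tau\,\mathbf 1_{\{|z_i^*|\le C\tau\}}+(|w_i'|-|z_i^*|/2)^+,\qquad\|w'\|\le CE.$$

By $(C_\tau)$, the first term has $\bullet$-norm at most $CE$. The second term is at most $|w_i'|$. If $\alpha_i>1$, its product with $\alpha_i$ is at most $2|w_i'|^2/\tau$. At most $CN$ indices have $\alpha_i=1$. So the second term also has $\bullet$-norm at most $CE$, which proves the claim.

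*The progress.* Split the sum in $\ell(a)$ at $\alpha_i=\Lambda\ge1$. By $(C_\tau)$, this gives $\|a\|_\tau\le C\Lambda\|a\|+\Lambda^{-1/2}\|a\|_\bullet$. Optimizing over $\Lambda$ yields

$$\|a\|_\tau\le C\|a\|^{1/3}\|a\|_\bullet^{2/3}.\tag{19}$$

By (16), some $j\le L$ has $\|r^j-r^{j+1}\|\le CEL^{-1/2}$. For this $j$, line 4 of CUT, (18) and (19) give

$$\|\rho^j\|^2\le(\rho^j)^T\big(f(r^j)-f(r^{j+1})\big)\le C\|\rho^j\|_\tau\|r^j-r^{j+1}\|_\tau\le CE^2L^{-1/6}.$$

By (19) again, the output satisfies $\|\rho\|_{t/2}\le2K\|\rho\|_\tau\le CKEL^{-1/36}$. Since $E=(2K)^{3/2}E_{t/2}$, a large constant $L$ suffices. ∎

### 4.3. The Average Number of Steps until Stopping

**THEOREM 4.2.** *For Gaussian data with $3n\le m\le\kappa n$, the SCALING METHOD almost surely returns the exact optimum or detects unboundedness. Its average number of steps is at most $C\ln n$.*

*Proof.* A nonnegative pair with $s^Ty=0$ is optimal, so the output is correct. Phases I and II make $O(L\ln n)$ steps on every input. Lines 3 and 4 together never take more than $Cn$ steps, because the costs in line 3 grow geometrically. We show that these two lines take $O(1)$ steps on average.

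On $\mathcal R$, let $t^*$ be the smallest dyadic scale in $[1/n,1/K]$ such that all dyadic scales in $[t^*,1]$ are good. By Lemmas 2.2 and 4.1, the event that $\mathcal R$ fails or $t^*$ does not exist has probability at most $C/n$. It contributes $O(1)$ to the average.

Otherwise, Theorem 4.1 and Lemma 4.2 show by induction that $z=z^{(t^*)}$ is computed and satisfies (15) at the scale $t^*$. An index with a wrong sign then has $|z_i|\le CE_{t^*}$. Every index with $|z_i|\le CE_{t^*}$ has $|z_i^*|\le C'E_{t^*}$. By $(C_{t^*})$, there are at most $C_3(t^*n)^{3/2}$ such indices, for a suitable $C_3$.

So at the scale $t^*$ the set $U$ contains all wrong signs. The term $I=B$ in (2) is then positive, and $r_F(s^*,y^*)$ vanishes outside $U$. The method thus stops at $t^*$ at the latest, unless $C_3(t^*n)^{3/2}\ge n$. In either case, lines 3 and 4 take at most $C(t^*n)^{3/2}$ steps.

By Lemma 4.1, $\mathbb P(\mathcal R,\ t^*>t)\le C\exp(-ctn)$ for dyadic $t\ge1/n$. Hence $(t^*n)^{3/2}$ has bounded mean. ∎

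## 5. CONCLUDING REMARKS

For Gaussian problems with $3n\le m\le\kappa n$, Theorems 3.2 and 4.2 show that the best average number of steps is $\Theta(\ln n)$. In this model, no IPM with a bounded number of steps per iteration can have an iteration count independent of the dimension, but logarithmic growth is attainable with Newton systems. By Corollary 4.1, the first $c\ln n$ steps reduce the duality gap at best geometrically, at a rate that does not depend on $n$.

The results have the following limits.

- The lower bound counts right-hand sides. It does not bound the number of factorizations or of arithmetic operations.
- The SCALING METHOD uses the linear systems of an IPM, but its iterates may be infeasible and its constants are large. We have not shown that a standard interior variant attains $O(\ln n)$.
- Theorem 3.1 uses the Gaussian law. The uniform distribution on the sphere studied in [11] is not covered, and neither is the regime $m/n\to\infty$.
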